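# Trial Sizes for Stagewise Risk Control of Dynamic Treatment Regimens with Finite Carryover

Claude

*Autonomous unpublished manuscript*

## Abstract

Before a dynamic treatment regimen (DTR) is adopted, its adverse-event risk must be assessed at each of its $T$ stages. Importance weighting can require a trial whose size is exponential in $T$. We determine the trial size that is needed, on the logarithmic scale, when every recorded response depends on only the last $L+1$ treatments. Responses are finite-valued, have probabilities bounded away from zero, and are independent over time given the patient's unobserved response curves. The curves belong to a known convex class, and their distribution across patients is arbitrary. Randomization probabilities are known and bounded away from zero.

For every such class, the logarithm of the worst-case trial size needed to evaluate a history-dependent regimen equals, up to multiplicative and additive constants, the minimax squared error for estimating one curve from one patient. The constants depend only on $L$ and the two probability bounds. Evaluation is therefore horizon-free exactly when this single-patient error is bounded, as it is for linear random-effects models of fixed dimension. Monotone curves require $\exp\{\Theta(T^{1/3})\}$ patients and unrestricted curves require $\exp\{\Theta(T)\}$, even if all effects are acute. A second characterization, by global metric entropy and up to a further $O(\log T)$ term, covers learning the best of all regimens under stagewise risk constraints. The results concern sample size, not computing time.

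**Keywords:** Dynamic treatment regimens, Acute adverse events, Carryover, Curse of horizon, Local metric entropy.

## 1. Introduction

A dynamic treatment regimen chooses each treatment from the patient's earlier treatments and responses (Murphy, 2003; Robins, 2004). Regimens are commonly learned from a sequential multiple assignment randomized trial, or SMART (Murphy, 2005), by regression or by weighted classification (Zhao et al., 2015). The more effective treatment is often the more toxic one, so a useful regimen must also keep adverse events at an acceptable level throughout care.

Liu et al. (2024a), building on the single-stage work of Wang et al. (2018), formalize this as reward maximization with one risk constraint per stage. They assume that risk is *acute*, meaning that it depends on the current treatment alone, and obtain a risk bound that does not deteriorate with $T$. They name long horizons and delayed risks as the limitations of their method. Their bound, however, concerns the risk of applying one rule after the earlier treatments have been randomized. This can differ from the risk of following the whole regimen, even when risk is acute (Remark 1). The question behind their work thus remains: when treatment effects are short-lived, how large must a trial be to control the risks of a regimen with many stages?

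Other work on constrained DTRs treats cumulative risks (Liu et al., 2024b), intertemporal budgets (Sakaguchi, 2021) and quantile objectives (Lei and Qu, 2026). General regret bounds based on propensity weighting involve products of inverse treatment probabilities, which grow exponentially with $T$ (Sakaguchi, 2021, 2024). Excursion effects avoid these products by averaging over the trial's earlier treatments (Boruvka et al., 2018). Dwivedi et al. (2022) use latent factors to infer individual counterfactual means in sequential experiments. The risk of an adaptive regimen depends instead on the joint law of many responses.

The problem is also related to reinforcement learning with hidden patient characteristics. For models with $M$ latent types, Kwon et al. (2022a,b) give online sample bounds that are exponential in $\min(M,T)$. Zhang and Jiang (2025) obtain polynomial bounds for the offline evaluation of history-dependent policies. They assume a finite hidden state together with coverage and revealing conditions. We allow a continuum of patient types with an arbitrary distribution, and we impose no separation, rank or revealing condition.

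In this work, each patient has individual response curves that lie in a convex class $\mathcal F$. Let $\mathcal E(\mathcal F)$ be the minimax squared error, summed over stages, for estimating a curve from one patient who stays on one treatment. Under the assumptions of Section 2.1 (finite carryover, conditional independence, and positive treatment and response probabilities), we prove that

$$1+\log(\text{trial size needed to evaluate an arbitrary regimen})\ \asymp\ 1+\mathcal E(\mathcal F).$$

The horizon matters only through the difficulty of this single-patient problem. We are not aware of an earlier characterization of this kind.

There are three contributions. First, we construct an estimator that attains the upper bound and yields safe selection among candidate regimens. It replays trial records (compare Li et al., 2011) and extrapolates in a simulation parameter, as in Cook and Stefanski (1994). Complex-analytic extrapolation and localization have been used in population recovery (Moitra and Saks, 2013; De et al., 2016; Polyanskiy et al., 2017). The new step is to localize each patient using that patient's own record, and then to cancel exactly the bias from using the record twice. Second, we prove a matching lower bound for every convex class and every design with positivity, using wiretap coding (Wyner, 1975). Third, we show that learning the best of all regimens is governed by global entropy, whereas evaluation is governed by local entropy.

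Section 2 gives the model, the characterization and the estimator. Section 3 gives finite-sample guarantees and the result for learning over all regimens. Section 4 works out examples, and Section 5 discusses limitations. All proofs are in Appendix A.

## 2. Method

### 2.1 Stagewise risk constraints under finite carryover

Let $\mathcal A=\{1,\dots,K\}$, with $K\ge2$, be the set of treatments. The response $O_t$ at stage $t$ takes values in a set $\mathcal O$ of size $S$. It may combine efficacy, toxicity and tailoring variables. Fix a carryover length $L\ge0$. Treatments $A_t$ are given at stages $1-L,\dots,T$, and responses are recorded at stages $1,\dots,T$. The *window* at stage $t$ is $W_t=(A_{t-L},\dots,A_t)\in\mathcal W=\mathcal A^{L+1}$.

The history $H_t$ contains all treatments and responses before $A_t$. A regimen $\mathcal D$ is a sequence of conditional distributions $\mathcal D_t(a\mid H_t)$. A random choice among regimens at baseline is equivalent to a regimen, and we call it a mixture. The reward $Y$ and the risks $R_1,\dots,R_T$ are known $[0,1]$-valued functions of the trajectory. For example, $R_t$ may indicate an adverse event at stage $t$, or measure cumulative exposure to a toxic drug. The target problem is

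$$\max_{\mathcal D}\ E^{\mathcal D}[Y]\qquad\text{subject to}\qquad E^{\mathcal D}[R_t]\le\tau_t,\quad t=1,\dots,T. \tag{1}$$

A *response curve* is a sequence $f=(f_1,\dots,f_T)$ of probability vectors on $\mathcal O$. Write $|\cdot|$ for the Euclidean norm on $\mathbb R^{\mathcal O}$, and put $\|f-g\|^2=\sum_t|f_t-g_t|^2$.

**Assumption 1 (Finite carryover).** There are potential responses $O_t(w)$, $w\in\mathcal W$, such that $O_t=O_t(W_t)$.

**Assumption 2 (Individual response curves).** The class $\mathcal F$ is a known, nonempty, compact, convex set of curves whose entries are all at least $\rho>0$. Each patient has an unobserved *profile* $z=(z^w)_{w\in\mathcal W}\in\mathcal F^{\mathcal W}$. Given $z$, the vectors $(O_t(w))_{w\in\mathcal W}$ are independent across $t$, and $O_t(w)$ has law $z_t^w$.

**Assumption 3 (Sequential randomization).** The trial has $n$ independent and identically distributed patients. Given $H_t$, treatment $A_t$ is drawn independently of the profile and the potential responses, with known probabilities $p_t(a\mid H_t)\ge c>0$.

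A *population* is any distribution $G$ of profiles. Because $G$ is unrestricted, the observed responses need not be Markov, stationary or mixing. For $L=0$, Assumption 1 is the acute condition of Liu et al. (2024a), imposed here on all recorded responses. For $L>0$, it allows delayed effects on both reward and risk.

Throughout, $C$ and $\kappa$ denote positive constants that depend only on $(c,\rho,L)$ and may change from line to line. Note that $K\le1/c$ and $S\le1/\rho$.

**Remark 1.** Equation (1) of Liu et al. (2024a) identifies $E^{\mathcal D}[R_t]$ with $E[R_t\mathbb I\{A_t=\mathcal D_t(H_t)\}/p_t(A_t\mid H_t)]$ for deterministic rules. Acute risk does not suffice for this. Take two stages with fair randomization between two treatments, and let $R_2=\mathbb I(A_2=1)$. Let $\mathcal D$ give treatment 1 first and then repeat the previous treatment. Its risk is $1$, while the weighted expression equals $1/2$. Earlier treatments change the history on which a later rule acts. All risks in this paper are those of following the whole regimen.

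### 2.2 Single-patient error and trial size

Let $X_t\sim f_t$ be independent. These are the responses of one patient who stays on one treatment. Define

$$\mathcal E=\mathcal E(\mathcal F)=\inf_{\hat f}\ \sup_{f\in\mathcal F}\ E_f\|\hat f(X_1,\dots,X_T)-f\|^2 .$$

Let $n_{\rm eval}$ be the smallest $n\ge1$ with the following property. For every regimen $\mathcal D$ and every $[0,1]$-valued function $\varphi$ of the trajectory, some estimator is within $1/10$ of $E^{\mathcal D}[\varphi]$ with probability at least $9/10$ in every population.

A *selection problem* specifies $Y$, the pairs $(R_t,\tau_t)$, and a set $\Pi$ of candidate regimens. A population has *margin* $\Delta\in(0,1]$ if some mixture of candidates has risk at most $\tau_t-\Delta$ at every stage. A regimen is *$\epsilon$-optimal* if it satisfies every constraint in (1) and its value is at least that of the best feasible mixture minus $\epsilon$.

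Let $n_{\rm safe}$ be the smallest $n\ge1$ such that every selection problem with two candidates admits a procedure that returns a $1/10$-optimal regimen, with probability at least $9/10$, in every population with margin $1/2$.

**Theorem 1.** *Under Assumptions 1–3, for every horizon $T$, class $\mathcal F$ and design $(p_t)$,*

$$\kappa\,\mathcal E-C\ \le\ \log n_{\rm eval}\ \le\ C(\mathcal E+1),$$

$$\kappa\,\mathcal E-C\ \le\ \log n_{\rm safe}\ \le\ C(\mathcal E+1)+\log\log(3T).$$

*The lower bounds hold already for the single acute risk $R_T=\mathbb I(A_T=1)$. They remain valid if the randomization probabilities also depend on the records of earlier patients, provided that they stay at least $c$.*

For a sequence of classes $\mathcal F_T$ with $(c,\rho,L)$ fixed, it follows that $n_{\rm eval}$ is bounded in $T$ if and only if $\mathcal E(\mathcal F_T)$ is bounded.

**Remark 2.** The lower bound arises because a patient who stays on one treatment reveals more about the corresponding curve than a patient whose treatment is repeatedly randomized. For a suitable distribution of curves, the difference is of order $\mathcal E$ nats. We use it to build two populations that a regimen can tell apart, but whose trial laws are within $e^{-\kappa\mathcal E}$ of each other.

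### 2.3 Estimating risks from trial records

We turn each trial record into synthetic trajectories under $\mathcal D$. Set

$$u=1/S,\qquad \rho_1=\rho^{2L+1},\qquad \eta=\min\{c^{L+1}/2,\ \rho_1/(4S)\},\qquad b=1-(1-c)^{1/(L+1)}.$$

All auxiliary random draws below use fresh randomness.

*Stagewise estimates.* At each stage $j$, put $V_j=A_j$ with probability $c/p_j(A_j\mid H_j)$, and put $V_j=\emptyset$ otherwise. Draw $(B_{j,0},\dots,B_{j,L})$ as independent Bernoulli($b$) variables conditioned not to be all zero. For a treatment sequence $\bar a$, define

$$N_t(\bar a)=\prod_{i=0}^L\mathbb I(V_{t-i}=a_{t-i})B_{t-i,i},\qquad
\hat z_t(o\mid\bar a)=u+\frac{N_t(\bar a)}{b^{L+1}}\{\mathbb I(O_t=o)-u\}. \tag{2}$$

These are signed, unbiased estimates of the patient's response probabilities. For fixed $\bar a$, the variables $B_{j,i}$ make them independent across stages, although the windows overlap.

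*Pilot estimate.* Draw a fair bit for each integer $1-2L,\dots,T$. Call $t\in\{1,\dots,T\}$ a *site* if its bit is one and the preceding $2L$ bits are zero. Sites are at least $2L+1$ apart. Each site $t$ defines a block $I=[t-L,t+L]\cap\{1,\dots,T\}$, and every remaining stage is a block by itself.

For a block with site $t$, draw a window $v_I$ uniformly from $\mathcal W$. For $\xi\in\mathcal O$ and any profile $y$, put

$$\hat q_I(\xi)=u+\frac{\eta\,\mathbb I\{(V_{t-L},\dots,V_t)=v_I\}}{c^{L+1}}\{\mathbb I(O_t=\xi)-u\},\qquad
q_{I,y}(\xi)=u+\eta\{y_t^{v_I}(\xi)-u\}. \tag{3}$$

For the other blocks, put $\hat q_I=q_{I,y}\equiv u$. Each of these is a probability vector with entries at least $u/2$. Draw $\xi_I\sim\hat q_I$ for every block. Let $\hat y$ maximize $\prod_Iq_{I,y}(\xi_I)$ over $y\in\mathcal N^{\mathcal W}$, with a fixed rule for ties. Here $\mathcal N\subset\mathcal F$ is the finite net constructed in Lemma 5.

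*Replay.* For a trajectory $(\bar a,\bar o)$ with windows $w_t$, write

$$y_I=\prod_{t\in I}y_t^{w_t}(o_t),\qquad \hat z_I=\prod_{t\in I}\hat z_t(o_t\mid\bar a).$$

Define

$$M_I[y]=u^{|I|}+\frac{u\,(y_I-u^{|I|})}{q_{I,y}(\xi_I)},\qquad
\hat M_I=u^{|I|}+\frac{u\,(\hat z_I-u^{|I|})}{\hat q_I(\xi_I)}. \tag{4}$$

The denominators correct for the use of the same record in the pilot. Draw the first $L$ treatments from $\mathcal D$. Then draw the treatments and responses of each block in turn, with probabilities

$$\Big\{\prod_{t\in I}\mathcal D_t(a_t\mid h_t)\Big\}\big\{(1-s)M_I[\hat y]+s\hat M_I\big\}, \tag{5}$$

where $h_t$ is the synthetic history. Lemma 7 shows that (5) is a probability distribution for $0\le s\le s_0$, where $s_0>0$ depends only on $(c,\rho,L)$. It also shows that the law of the synthetic trajectory is a polynomial in $s$, whose value at $s=1$ is exactly the patient's law under $\mathcal D$. We therefore simulate at small $s$ and extrapolate to $s=1$.

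> **Algorithm 1: Localized replay and extrapolation**
>
> **Input:** the trial records, a finite set $\Pi$, an accuracy $\epsilon$, and the nodes and weights $(s_j,\omega_j)_{j\le J}$ of Lemma 9.
>
> 1. For each patient, compute (2) and (3), draw $(\xi_I)$, and find $\hat y$.
> 2. For each patient, each $\mathcal D\in\Pi$ and each $j\le J$, draw a trajectory $Z_j$ from (5) with $s=s_j$.
> 3. For $\varphi\in\{Y,R_1,\dots,R_T\}$, form the score $\Gamma(\mathcal D,\varphi)=\sum_j\omega_j\varphi(Z_j)$. Estimate $E^{\mathcal D}[\varphi]$ by its average over patients.
> 4. By linear programming, maximize the estimated value over mixtures of candidates whose estimated risks are at most $\tau_t-\epsilon$.
>
> **Output:** the maximizing mixture, or a report that the program is infeasible.

## 3. Theoretical Properties

We first give the finite-sample guarantee behind the upper bounds in Theorem 1. The subscript $z$ denotes conditioning on the profile.

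**Theorem 2.** *Suppose that Assumptions 1–3 hold, and let $\epsilon,\delta\in(0,1)$. There is a choice of $J\le C\{\mathcal E+\log(2/\epsilon)\}$ for which the following hold.*

*(a) For every regimen $\mathcal D$, every $[0,1]$-valued $\varphi$ and every profile $z$,*

$$|\Gamma(\mathcal D,\varphi)|\le(2e^{\mathcal E}/\epsilon)^C,\qquad \big|E_z\Gamma(\mathcal D,\varphi)-E_z^{\mathcal D}[\varphi]\big|\le\epsilon/2 .$$

*(b) Suppose that $\Pi$ is finite and*

$$n\ge(2e^{\mathcal E}/\epsilon)^C\log(4T|\Pi|/\delta).$$

*With probability at least $1-\delta$, all estimated values and risks are accurate to $\epsilon$. On this event, any regimen returned by Algorithm 1 satisfies all constraints in (1). If the population also has margin $\Delta\ge2\epsilon$, a regimen is returned and it is $4\epsilon/\Delta$-optimal.*

**Remark 3.** Part (a) holds for each profile separately. Theorem 2 therefore extends to baseline covariates of any dimension, provided that Assumptions 1–3 hold given the covariates. One inserts the patient's covariates into $p_t$, $\mathcal D$ and $\varphi$. No model for their relation to the profile is needed.

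We next consider problem (1) over all regimens. Let $N(r)$ be the least number of balls with squared radius $r$ and centers in $\mathcal F$ that cover $\mathcal F$. Following Yang and Barron (1999), we balance covering entropy against squared radius:

$$\mathcal I=\mathcal I(\mathcal F)=\inf_{r>0}\{r+\log N(r)\}.$$

Lemma 5 shows that $\mathcal E\le C(\mathcal I+1)$. Define $n_{\rm all}$ in the same way as $n_{\rm safe}$, but with $\Pi$ equal to the set of all regimens.

**Theorem 3.** *Suppose that Assumptions 1–3 hold, with no baseline covariates. Let $\epsilon,\delta\in(0,1)$ and*

$$n\ge(2e^{\mathcal I}/\epsilon)^C\{T\log(2T)+\log(1/\delta)\}.$$

*There is an estimated population $\hat G$ such that, for every $G$, with probability at least $1-\delta$,*

$$\sup_{\mathcal D}\ \sup_{0\le\varphi\le1}\big|E_{\hat G}^{\mathcal D}[\varphi]-E_G^{\mathcal D}[\varphi]\big|\le\epsilon. \tag{6}$$

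*On this event, solving (1) under $\hat G$ with limits $\tau_t-\epsilon$ gives a $4\epsilon/\Delta$-optimal regimen, simultaneously for all rewards, risks and limits with margin $\Delta\ge2\epsilon$. Moreover,*

$$\kappa\,\mathcal I-C\ \le\ \log n_{\rm all}\ \le\ C(\mathcal I+1)+2\log T .$$

When $\mathcal E$ is bounded, Theorem 2 estimates each risk at a polynomial rate in $n$, uniformly in $T$. In general this rate cannot be $n^{-1/2}$.

**Proposition 4.** *Let $L=0$ and $K=S=2$, with independent fair randomization. Let $\mathcal F$ consist of the time-constant curves with success probability in $[1/4,3/4]$, and let $R_T=\mathbb I(A_T=1)$. For every $\nu>1/4$ and all sufficiently large $n$, there are a horizon $T$ and a regimen $\mathcal D$ such that every estimator of $E^{\mathcal D}[R_T]$ has error at least $n^{-\nu}$ with probability at least $1/4$ in some population.*

## 4. Examples

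If $\mathcal F$ has affine dimension $d\ge1$, then $\mathcal E\le Cd$ by Lemma 5. This covers response probabilities that are linear in finitely many random effects, with arbitrary known time-varying loadings and an arbitrary distribution of the effects. In these models, $e^{Cd}$ patients suffice to evaluate any given regimen, however long its horizon or memory.

For binary responses with success probabilities in $[1/4,3/4]$, Theorems 1 and 3 give the following orders.

| Individual response curves | $1+\log n_{\rm eval}$ | $1+\log n_{\rm all}$ |
|---|---|---|
| Constant on each of $d$ equal periods | $d$ | $d\log(2T/d)$ |
| Fixed Hölder ball of smoothness $\beta$ in $t/T$, centered at $1/2$ | $T^{1/(2\beta+1)}$ | $T^{1/(2\beta+1)}$ |
| Nondecreasing in $t$ | $T^{1/3}$ | $T^{1/3}$ |
| Unrestricted | $T$ | $T$ |

The entries follow from classical calculations. In the first row, $\mathcal F$ is a $d$-dimensional cube with side of order $\sqrt{T/d}$. Each period contributes a constant to $\mathcal E$, and volume comparison gives $\mathcal I$. The last row is the case $d=T$.

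For the middle rows, $\log N(r)$ is at most of order $(T/r)^{1/(2\beta)}$, with $\beta=1$ for monotone curves (van der Vaart and Wellner, 1996, Theorems 2.7.1 and 2.7.5). This bounds $\mathcal I$ from above. Assouad's lemma with disjoint bumps gives the matching lower bound on $\mathcal E$ (Tsybakov, 2009, Chapter 2). Constants in the Hölder row also depend on the ball.

The last row shows that acute effects alone do not remove the exponential dependence on $T$. The first row shows that evaluating a proposed regimen can be horizon-free when finding the best regimen is not.

## 5. Discussion

Within the model of Section 2.1, the trial size needed for risk control is determined by how much is unknown about one patient's responses over time. Passing from acute effects to any fixed carryover length changes only the constants.

The results have several limitations. The constants that our proof places in the exponents are large, and the search for $\hat y$ can be expensive, so we do not claim that Algorithm 1 is ready for a trial of a few hundred patients. The class $\mathcal F$ must be specified correctly. The floor $\rho$ excludes arbitrarily rare events, and Assumption 2 excludes a direct effect of one response on the next given the profile. The lower bounds use worst-case populations, regimens and rewards, and a particular simple regimen may be much easier to evaluate. The exact constants, the optimal power of $1/\epsilon$ and the case of slowly fading carryover remain open.

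## Appendix A: Proofs

For probability vectors $p,q$ on $\mathcal O$, we use the elementary inequalities

$$\sum_o\sqrt{p(o)q(o)}\le1-\frac{|p-q|^2}{8},\qquad \mathrm{KL}(p\|q)\le\chi^2(p\|q)\le\frac{|p-q|^2}{\min_oq(o)}. \tag{7}$$

For profiles, put $\|y-z\|^2=\sum_w\|y^w-z^w\|^2$. Total variation distance is denoted by $\mathrm{TV}$.

### A.1 Local entropy

Let $M(x)$ be the largest size of a subset of $\mathcal F$ that lies within distance $x$ of some point of $\mathcal F$ and has pairwise distances at least $x/2$. Put

$$\ell=\sup\{x^2:\ x>0,\ \log M(x)\ge x^2\},$$

with $\sup\emptyset=0$. The relation between $\ell$ and minimax error is classical (Le Cam, 1973; Birgé, 1983; see Neykov, 2023, for convex classes). We prove the form that we need.

**Lemma 5.**

*(a) There is a finite $\mathcal N\subset\mathcal F$ such that every $f\in\mathcal F$ is within distance $\sqrt{\ell+1}$ of $\mathcal N$ and, for each $\lambda>0$,*

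$$\sum_{g\in\mathcal N}e^{-\lambda\|g-f\|^2}\le e^{C_\lambda(\ell+1)},$$

*where $C_\lambda$ depends only on $\lambda$.*

*(b) If $\ell\ge6$, there are $r\in[\ell/2,\ell]$ and a prior $\pi$ on a finite subset of $\mathcal F$ with squared diameter at most $\rho r$, under which every estimator based on $X_1,\dots,X_T$ has mean squared error at least $\rho r/128$.*

*(c) We have $\kappa(\ell+1)\le\mathcal E+1\le C(\ell+1)$ and $\ell\le16\,\mathcal I$. If $\mathcal F$ has affine dimension $d$, then $\ell\le d\log5$.*

**Proof.** (a) By convexity, a packing can be shrunk toward its center, so $M$ is nonincreasing. Hence $\log M(x)\le\ell$ whenever $x^2>\ell$. Let $x_0=\sqrt{\ell+1}$, and let $\mathcal N$ be a maximal $x_0$-separated subset of $\mathcal F$.

Within $\mathcal F$, a ball of radius $x\ge x_0$ is covered by at most $e^\ell$ balls of radius $x/2$. A ball of radius $x_0$ contains at most $e^\ell$ points of $\mathcal N$. Thus at most $e^{(j+1)\ell}$ points of $\mathcal N$ lie within $2^jx_0$ of $f$. The sum is at most

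$$e^\ell+\sum_{j\ge1}\exp\{(\ell+1)(j+1-\lambda4^{j-1})\}\le e^{C_\lambda(\ell+1)}.$$

(b) Choose $r\in[\ell/2,\ell]$ with $\log M(\sqrt r)\ge r$. Shrink the corresponding packing to radius $\sqrt{\rho r}/2$, and let $\pi$ be uniform on it. Its points are at least $\sqrt{\rho r}/4$ apart. By (7), each has divergence at most $r/4$ from the center. Fano's inequality gives a probability of misidentification of at least $1-(r/4+\log2)/r\ge1/2$. The mean squared error is therefore at least $\frac12(\sqrt{\rho r}/8)^2$.

(c) Part (b) gives the lower bound on $\mathcal E$. For the upper bound, let $\mathcal L_g$ be the likelihood of $g$, let $\hat f$ maximize it over $\mathcal N$, and let $g_0\in\mathcal N$ be closest to $f$. The Markov, Cauchy–Schwarz and Jensen inequalities give

$$P_f(\hat f=g)\le E_f\Big(\frac{\mathcal L_g}{\mathcal L_{g_0}}\Big)^{1/4}
\le\Big\{E_f\Big(\frac{\mathcal L_g}{\mathcal L_f}\Big)^{1/2}\Big\}^{1/2}\Big\{E_f\frac{\mathcal L_f}{\mathcal L_{g_0}}\Big\}^{1/4}. \tag{8}$$

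By (7), this is at most $\exp\{-\|g-f\|^2/16+(\ell+1)/(4\rho)\}$. Part (a) yields $E_f\exp(\|\hat f-f\|^2/32)\le e^{C(\ell+1)}$, and Jensen's inequality gives $\mathcal E\le C(\ell+1)$.

If $x^2>16r$, then $M(x)\le N(r)$. Hence $\ell\le\max\{16r,\log N(r)\}$ for every $r$, so $\ell\le16\,\mathcal I$. Finally, volume comparison gives $M(x)\le5^d$. ∎

### A.2 Proof of Theorem 2

Fix a profile $z$. We call the sites, together with their windows $v_I$, the *layout*.

**Lemma 6.** *Fix the layout and a trajectory $(\bar a,\bar o)$. The pairs $(\hat z_I,\hat q_I)$ are independent across blocks, with $E_z\hat z_I=z_I$ and $E_z\hat q_I=q_{I,z}$.*

**Proof.** Given all potential responses and all earlier variables, $V_j$ equals each treatment with probability $c$. The $V_j$ are therefore independent of one another and of the potential responses.

For fixed $a_j$, the vector $\{\mathbb I(V_j=a_j)B_{j,i}\}_{i=0}^L$ is zero with probability $1-c=(1-b)^{L+1}$. Otherwise it has the law of independent Bernoulli($b$) variables conditioned not to be all zero. Its entries are thus independent Bernoulli($b$) variables. Entry $(j,i)$ is used only in $N_{j+i}(\bar a)$. When $N_t(\bar a)=1$, we have $O_t=O_t(w_t)$. It follows that the $\hat z_t(o_t\mid\bar a)$ are independent with means $z_t^{w_t}(o_t)$. The mean of $\hat q_I$ follows in the same way.

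It remains to check that the $\hat q_I$ create no dependence between blocks. For a site $t$, $\hat q_I$ uses the potential responses at stage $t$ and the variables $V_j$ with $t-L\le j\le t$. These $V_j$ enter $N_{t'}$ only for $t'\in[t-L,t+L]$, and they enter no other $\hat q_{I'}$. They are therefore used by block $I$ alone. ∎

Write $\mathcal D(\bar a,\bar o)=\prod_t\mathcal D_t(a_t\mid h_t)$ and $\xi=(\xi_I)$. For $s\in\mathbb C$, define the polynomial

$$F_z(s)=E_{\rm layout}\sum_{\xi}\prod_Iq_{I,z}(\xi_I)\sum_{\bar a,\bar o}\varphi(\bar a,\bar o)\,\mathcal D(\bar a,\bar o)\prod_I\big\{(1-s)M_I[\hat y]+sM_I[z]\big\}. \tag{9}$$

**Lemma 7.** *There is $s_0\in(0,1)$, depending only on $(c,\rho,L)$, such that (5) is a probability distribution for $0\le s\le s_0$. For these $s$, the expectation of $\varphi$ at the synthetic trajectory is $F_z(s)$. Moreover, $F_z(1)=E_z^{\mathcal D}[\varphi]$.*

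**Proof.** For any profile $y$, we have $|q_{I,y}/u-1|\le\eta S\le1/4$, so $|u/q_{I,y}-1|\le2\eta S\le\rho_1/2$. Thus $|M_I[y]-y_I|\le\rho_1/2$. Since $\rho_1\le y_I\le1$,

$$\rho_1/2\le M_I[y]\le2. \tag{10}$$

Also, $|\hat M_I|\le C_0$ for a constant $C_0\ge1$. Hence (5) is nonnegative for $0\le s\le s_0=\rho_1/(4C_0)$.

Each of $u^{|I|}$, $y_I$ and $\hat z_I$ is a product of stagewise factors. The factor at stage $t$ sums to one over $o_t$ and depends on no later treatment. After multiplication by $\prod_{t\in I}\mathcal D_t$, each product sums to one over the block, as is seen by summing backward from its last stage. The second factor of (5) is an affine combination of these products, so (5) also sums to one.

Given the layout, the record and the variables $V_j,B_{j,i}$, the probability of drawing $(\xi,\bar a,\bar o)$ is

$$\mathcal D(\bar a,\bar o)\prod_I\Big[(1-s)\,\hat q_I(\xi_I)M_I[\hat y]+s\big\{u^{|I|}\hat q_I(\xi_I)+u(\hat z_I-u^{|I|})\big\}\Big].$$

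For fixed $\xi$ and layout, $\hat y$ is deterministic, and each factor is affine in $(\hat z_I,\hat q_I)$. By Lemma 6, taking expectations replaces this pair by $(z_I,q_{I,z})$. This gives (9).

At $s=1$, the dependence on $\hat y$ disappears. The sum over $\xi$ then factorizes, and

$$\sum_{\xi_I}\big\{u^{|I|}q_{I,z}(\xi_I)+u(z_I-u^{|I|})\big\}=z_I .$$

Since $\mathcal D(\bar a,\bar o)\prod_Iz_I$ is the patient's law under $\mathcal D$, the last claim follows. ∎

**Lemma 8.** *There is an open rectangle $\Omega\supset[0,1]$, symmetric about the real axis and depending only on $(c,\rho,L)$, on which $|F_z|\le e^{C(\ell+1)}$.*

**Proof.** *Step 1: the pilot estimate.* Given the layout, Lemma 6 shows that the $\xi_I$ are independent with laws $q_{I,z}$. Let $\mathcal L_y=\prod_Iq_{I,y}(\xi_I)$. By (7), $E_z(\mathcal L_z/\mathcal L_y)\le e^{C\|y-z\|^2}$ and

$$E_z(\mathcal L_y/\mathcal L_z)^{1/2}\le E_{\rm layout}\exp\Big\{-\frac{\eta^2}8\sum_{\text{sites }t}|y_t^{v_I}-z_t^{v_I}|^2\Big\}.$$

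Choose a window $w$ and a residue class modulo $2L+1$ that together carry at least a fraction $1/\{|\mathcal W|(2L+1)\}$ of $\|y-z\|^2$. Along this class, the events "$t$ is a site with window $w$" are independent, each with probability $p_0=2^{-(2L+1)}/|\mathcal W|$. For $0\le x\le1$, we have $1-p_0(1-e^{-x})\le e^{-p_0x/2}$. The last display is therefore at most $e^{-\kappa\|y-z\|^2}$.

Applying (8) to the net $\mathcal N^{\mathcal W}$ gives $P_z(\hat y=y)\le\exp\{C(\ell+1)-\kappa\|y-z\|^2\}$. By Lemma 5(a), there is $\lambda>0$, depending only on $(c,\rho,L)$, such that

$$E_z\exp(\lambda\|\hat y-z\|^2)\le e^{C(\ell+1)}. \tag{11}$$

*Step 2: complex values of $s$.* Let $s=\sigma+\mathrm i\theta$ with $-\rho_1/8<\sigma<1+\rho_1/8$. Put $m_I=(1-\sigma)M_I[\hat y]+\sigma M_I[z]$. By (10), $m_I\ge\rho_1/4$. By the summation argument in Lemma 7, $\mathcal D(\bar a,\bar o)\prod_Im_I$ is a probability distribution for each $\xi$ and layout.

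Blocks have at most $2L+1$ stages, and the denominators in (4) are at least $u/2$. Hence

$$|M_I[z]-M_I[\hat y]|^2\le C\sum_{t\in I}\sum_w|z_t^w-\hat y_t^w|^2 .$$

The inequality $|m+\mathrm ix|\le m\exp\{x^2/(2m^2)\}$, valid for $m>0$ and real $x$, now gives

$$\prod_I\big|(1-s)M_I[\hat y]+sM_I[z]\big|\le\exp(C_1\theta^2\|\hat y-z\|^2)\prod_Im_I$$

for a constant $C_1$. Substitution in (9) yields $|F_z(s)|\le E_z\exp(C_1\theta^2\|\hat y-z\|^2)$. For $\theta^2<\lambda/C_1$, the claim follows from (11). ∎

**Lemma 9.** *There are $\vartheta\in(0,1)$ and $\Lambda\ge1$, depending only on $\Omega$ and $s_0$, with the following property. For every $J\ge2$, there are nodes $s_1,\dots,s_J\in[0,s_0]$ and real weights with $\sum_j|\omega_j|\le\Lambda^J$, such that every bounded holomorphic $F$ on $\Omega$ satisfies*

$$\Big|F(1)-\sum_j\omega_jF(s_j)\Big|\le\vartheta^J\sup_\Omega|F|.$$

**Proof.** Let $\psi$ map $\Omega$ conformally onto the unit disc, with $\psi(1)=0$ and $\psi'(1)<0$. By symmetry, $\psi$ is real and decreasing on the real segment of $\Omega$. It therefore maps $[0,s_0]$ onto an interval $[\vartheta_0,\vartheta]\subset(0,1)$.

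Place $x_1,\dots,x_J$ in this interval with spacing $g=(\vartheta-\vartheta_0)/(J-1)$, and define

$$s_j=\psi^{-1}(x_j),\qquad \mathcal B(x)=\prod_j\frac{x-x_j}{1-x_jx},\qquad \omega_j=-\frac{\mathcal B(0)}{x_j\mathcal B'(x_j)}.$$

Apply the residue theorem to $F(\psi^{-1}(x))/\{x\mathcal B(x)\}$ on circles approaching the unit circle, where $|\mathcal B|=1$. This bounds the extrapolation error by $|\mathcal B(0)|\sup|F|\le\vartheta^J\sup|F|$.

Finally, $|\mathcal B(0)|\le x_j$ and $|\mathcal B'(x_j)|\ge g^{J-1}(j-1)!\,(J-j)!$. Hence

$$\sum_j|\omega_j|\le\frac{(2/g)^{J-1}}{(J-1)!}\le\Big(\frac{2e}{\vartheta-\vartheta_0}\Big)^{J-1}.\qquad∎$$

**Completing the proof of Theorem 2.** By Lemmas 7–9, the bias of $\Gamma$ is at most $\vartheta^Je^{C(\ell+1)}$, and $|\Gamma|\le\Lambda^J$. Lemma 5(c) allows us to replace $\ell$ by $\mathcal E$. Taking the least $J\ge2$ that makes the bias bound at most $\epsilon/2$ proves (a).

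For (b), apply Hoeffding's inequality with tolerance $\epsilon/2$ and a union bound over the $(T+1)|\Pi|$ scores. Accuracy extends to mixtures by linearity, so every returned mixture satisfies (1).

Suppose that the margin is $\Delta\ge2\epsilon$. Mix the best feasible mixture with one attaining the margin, giving the latter weight $2\epsilon/\Delta$. The result has risks at most $\tau_t-2\epsilon$, so it is feasible in Step 4. Its value is within $2\epsilon/\Delta$ of the optimum. The output therefore loses at most $2\epsilon/\Delta+2\epsilon\le4\epsilon/\Delta$. ∎

### A.3 Proof of Theorem 1

The upper bounds follow from Theorem 2 with $\epsilon=1/80$ and $\delta=1/10$. For $n_{\rm eval}$, Hoeffding's inequality is applied to a single score, so no factor involving $T$ appears.

For the lower bounds, Lemma 5(c) lets us assume that $\ell$ exceeds a sufficiently large constant. Take $r$ and $\pi$ from Lemma 5(b). Let $f\sim\pi$ and, given $f$, let $X_t\sim f_t$ be independent. Put $X^\circ=(X_1,\dots,X_{T-1})$. Let $\tilde X$ be obtained from $X=(X_1,\dots,X_T)$ by erasing each coordinate independently with probability $c$.

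**Step 1: an information gap.** Write $\mathsf I$ for mutual information and $\mathsf H$ for entropy. For $t\notin U$, conditional independence gives

$$\mathsf I(f;X_t\mid X_U)=\mathsf H(X_t\mid X_U)-\mathsf H(X_t\mid f).$$

This is smallest when $X_U$ is $X_{-t}$, the vector of all other coordinates. The chain rule over the erased coordinates, followed by Pinsker's inequality, gives

$$\mathsf I(f;X)-\mathsf I(f;\tilde X)\ge c\sum_t\mathsf I(f;X_t\mid X_{-t})\ge\frac c2\sum_tE\big|f_t-E(f_t\mid X_{-t})\big|^2\ge\frac{c\rho r}{256}.$$

The last inequality is Lemma 5(b), because the conditional means form an estimator based on $X$. Removing $X_T$ loses at most $\log S$ nats. With $\gamma=c\rho/4096$ and $r$ large, we obtain

$$\mathsf I(f;X^\circ)-\mathsf I(f;\tilde X)\ge8\gamma r. \tag{12}$$

**Step 2: a set of curves with a common threshold.** Let $P_f$ and $\tilde P_f$ be the laws of $X^\circ$ and $\tilde X$, and let $P_\pi$ and $\tilde P_\pi$ be their mixtures. Define

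$$\imath(f,x)=\log\frac{P_f(x)}{P_\pi(x)},\qquad \tilde\imath(f,x)=\log\frac{\tilde P_f(x)}{\tilde P_\pi(x)}.$$

Let $\mu(f)$ and $\tilde\mu(f)$ be their means given $f$. Both lie in $[0,r]$, by (7), the diameter bound and convexity of divergence. By (12),

$$\int_0^r\pi\{\tilde\mu\le m\le\mu-4\gamma r\}\,dm=E_\pi(\mu-\tilde\mu-4\gamma r)_+\ge4\gamma r .$$

Hence there is $m\in[0,r]$ for which the set $\mathcal G=\{f:\tilde\mu(f)\le m,\ \mu(f)\ge m+4\gamma r\}$ has $\pi(\mathcal G)\ge4\gamma$.

We use the following form of Talagrand's inequality (Talagrand, 1995; Ledoux, 2001, Chapter 4). Suppose that a function $\Phi$ of independent variables satisfies

$$\Phi(x)\le\Phi(x')+\sum_t\alpha_t(x)\mathbb I(x_t\ne x'_t),\qquad \sum_t\alpha_t(x)^2\le\sigma^2,$$

for all $x,x'$, with $\alpha_t\ge0$. Then $P(|\Phi-\operatorname{med}\Phi|\ge v)\le4e^{-v^2/(4\sigma^2)}$.

Fix $f$ and take $\Phi(x)=-\imath(f,x)=\log\int\prod_t\{g_t(x_t)/f_t(x_t)\}\,\pi(dg)$. Jensen's inequality under the posterior $\pi(dg\mid x)$ verifies the condition with

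$$\alpha_t(x)=\frac2\rho\int|g_t-f_t|\,\pi(dg\mid x),\qquad \sigma^2=4r/\rho.$$

The same argument applies to $\tilde\imath$, since an erased coordinate has likelihood ratio one. In both cases the mean and median differ by at most $C\sqrt r$. For $f\in\mathcal G$ and $r$ large, it follows that

$$P_f(\imath<m+3\gamma r)\le e^{-\kappa r},\qquad \tilde P_f(\tilde\imath>m+\gamma r)\le e^{-\kappa r}. \tag{13}$$

**Step 3: two lists of curves.** This step is the standard random coding and resolvability argument (Han and Verdú, 1993; Hayashi, 2006). Let $\pi'=\pi(\cdot\mid\mathcal G)$ and $k=\lceil e^{m+2\gamma r}\rceil$. Draw two independent lists $\mathcal C_0$ and $\mathcal C_1$, each of $k$ independent curves from $\pi'$. Put $\chi(x)=1$ if $\imath(g,x)\ge m+3\gamma r$ for some $g\in\mathcal C_1$, and $\chi(x)=0$ otherwise.

If the true curve is uniform on $\mathcal C_1$, the expected probability that $\chi(X^\circ)=0$ is at most $e^{-\kappa r}$ by (13). If it is uniform on $\mathcal C_0$, then $X^\circ$ is independent of $\mathcal C_1$. For every $x$, we have $\int e^{\imath(g,x)}\pi'(dg)\le1/(4\gamma)$. Markov's inequality and a union bound show that the expected probability of $\chi(X^\circ)=1$ is at most $e^{-\gamma r}/(2\gamma)$.

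Let $Q_j$ be the average of $\tilde P_g$ over $g\in\mathcal C_j$. Its expectation is $\tilde P_{\pi'}$. Split each $\tilde P_g(x)$ according to whether $\tilde\imath(g,x)\le m+\gamma r$. Bound the fluctuation of the truncated part by its standard deviation, and bound the remainder by (13). This gives

$$E\|Q_j-\tilde P_{\pi'}\|_1\le2e^{-\kappa r}+\sum_x\Big\{\frac{e^{m+\gamma r}}k\tilde P_\pi(x)\tilde P_{\pi'}(x)\Big\}^{1/2}\le2e^{-\kappa r}+e^{-\gamma r/2}.$$

After decreasing $\kappa$, we can therefore fix two lists for which both error probabilities of $\chi$, and also $\mathrm{TV}(Q_0,Q_1)$, are at most $e^{-\kappa r}\le0.01$.

**Step 4: two populations.** In population $G_j$, let the curve of the window $(1,\dots,1)$ be uniform on $\mathcal C_j$. Give every other window one fixed curve $f^*\in\mathcal F$.

A trial record can be generated from $\tilde X$ without knowing $j$. Draw the first $L$ treatments from the design. At a stage $t\ge1$ that is erased, assign treatment 2. At any other stage, draw the treatment from

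$$\{p_t(\cdot\mid H_t)-c\,\mathbb I(\cdot=2)\}/(1-c).$$

If the window is $(1,\dots,1)$, the stage is not erased, and we report $X_t$. Otherwise we draw the response from $f_t^*$. This construction also works when $p_t$ depends on earlier patients. The laws of the whole trial under $G_0$ and $G_1$ are thus within $ne^{-\kappa r}$ in total variation.

**Step 5: evaluation and safe selection.** Let $\mathcal D^*$ give treatment 1 through stage $T-1$. At stage $T$, it gives treatment 1 if $\chi(O_1,\dots,O_{T-1})=1$ and treatment 2 otherwise. With $R_T=\mathbb I(A_T=1)$, its risk is at most $0.01$ under $G_0$ and at least $0.99$ under $G_1$. An estimator meeting the definition of $n_{\rm eval}$ distinguishes these populations with both error probabilities at most $1/10$. This requires $ne^{-\kappa r}\ge4/5$.

For selection, take as candidates $\mathcal D^*$ and the regimen that always gives treatment 2. Let $R_t=0$ for $t<T$, let every $\tau_t=1/2$, and put

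$$Y=\mathbb I(A_t=1\text{ for all }t)\,\chi(O_1,\dots,O_{T-1}).$$

The second candidate provides margin $1/2$. Compare $G_1$ with $\bar G=(G_0+G_1)/2$.

Any regimen that is feasible under $G_1$ has value at most $1/2$ there, because $Y\le R_T$. Every regimen has value at most $0.01$ under $G_0$. A regimen that is feasible under $G_1$ therefore has value at most $0.255$ under $\bar G$.

Under $\bar G$, the value and risk of $\mathcal D^*$ are equal and lie in $[0.495,0.505]$. Some feasible mixture of the candidates thus has value at least $0.495$. No regimen is $1/10$-optimal in both populations, so again $ne^{-\kappa r}\ge4/5$. Since $r\ge\ell/2$, Lemma 5(c) completes the proof. ∎

### A.4 Proof of Theorem 3

**Upper bound.** Let $P_z^{\rm tr}$ and $P_G^{\rm tr}$ denote the laws of one trial record. Apply Theorem 2(a) with accuracy $\epsilon/2$. For any two populations, any $\mathcal D$ and any $[0,1]$-valued $\varphi$,

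$$\big|E_G^{\mathcal D}[\varphi]-E_{G'}^{\mathcal D}[\varphi]\big|\le\epsilon/2+2B\,\mathrm{TV}(P_G^{\rm tr},P_{G'}^{\rm tr}),\qquad B=(2e^{\mathcal I}/\epsilon)^C. \tag{14}$$

It suffices to estimate $P_G^{\rm tr}$ within $5\zeta$ by the trial law of a population, where $\zeta=\epsilon/(20B)$.

Summing backward over stages and using (7) gives

$$\sum(P_z^{\rm tr})^2/P_y^{\rm tr}\le\exp(\|z-y\|^2/\rho), \tag{15}$$

where the sum runs over records. Choose a cover of $\mathcal F$ with $r+\log N(r)\le\mathcal I+1$. Let $\bar P$ be the average of $P_y^{\rm tr}$ over all profiles formed from its centers. By (15), $\sum(P_z^{\rm tr})^2/\bar P\le e^{C(\mathcal I+1)}$ for every $z$.

Draw $k=\lceil e^{C(\mathcal I+1)}/\zeta^2\rceil$ independent profiles from $G$. By the Cauchy–Schwarz inequality with weights $\bar P$, the average of their trial laws has expected total variation distance at most $\zeta/2$ from $P_G^{\rm tr}$. Fix a draw that attains this bound. Move each profile to a fixed net of $\mathcal F^{\mathcal W}$ with radius $\zeta\sqrt\rho/2$. By (15), this changes the trial law by at most $\zeta/2$. Volume comparison bounds the logarithm of the size of this net by $CT\log(2T/\zeta)$.

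We have obtained a finite family $\mathcal P$ of populations whose trial laws approximate every $P_G^{\rm tr}$ within $\zeta$, with $\log|\mathcal P|\le CkT\log(2T/\zeta)$. The minimum distance estimator over $\mathcal P$ has total variation error at most three times the best approximation error plus twice the largest empirical deviation over $|\mathcal P|^2$ fixed events (Devroye and Lugosi, 2001, Chapter 6). By Hoeffding's inequality, with probability at least $1-\delta$ this is at most

$$3\zeta+2\sqrt{\frac{\log(2|\mathcal P|^2/\delta)}{2n}}.$$

Under the stated sample size, it is at most $5\zeta$. Inequality (14) then proves (6). The optimality claim follows as in Theorem 2(b), and taking $\epsilon=1/80$ and $\delta=1/10$ bounds $n_{\rm all}$.

**Lower bound.** We may assume that $\mathcal I$ is large. Each stage contributes at most $2$ to a squared distance. Let $t^*\ge1$ be the last stage such that $\mathcal F$, restricted to the stages after $t^*$, has squared diameter at least $40$. Such a stage exists, since otherwise $\mathcal I\le42$. The restriction to stages $t\ge t^*$ has squared diameter at most $44$.

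Choose $f^0,f^1\in\mathcal F$ with squared distance at least $40$ after stage $t^*$. By (7), the likelihood ratio test $\chi\in\{0,1\}$ between them, based on those stages, has error probabilities at most $e^{-5}<0.01$.

Take a maximal set of curves whose restrictions to $t<t^*$ have pairwise squared distances at least $\mathcal I/4$. It covers $\mathcal F$ with squared radius $\mathcal I/4+44\le\mathcal I/2$, so it has at least $e^{\mathcal I/2}$ elements. Keep $k=\lceil e^{\mathcal I/64}\rceil$ of them, say $g^1,\dots,g^k$. By (7), maximum likelihood identifies any one of them from the stages before $t^*$ with error probability at most $ke^{-\mathcal I/32}\le0.01$.

For $v\in\{0,1\}^k$, define a population as follows. Draw $j$ uniformly from $\{1,\dots,k\}$. Give the window $(1,\dots,1)$ the curve $g^j$, and give all other windows the curve $f^{v_j}$. Let $R_t=0$ and $\tau_t=1/2$ for all $t$, and put

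$$Y=\mathbb I\{A_t=1\text{ for }t<t^*,\ \ A_{t^*}=1+\chi,\ \ A_t=2\text{ for }t>t^*\}.$$

A regimen that knows $v$ can identify $j$ and assign $A_{t^*}=1+v_j$. Its value is at least $0.98$.

Now draw $v$ uniformly. With probability at least $1-n/k$, a new patient's index $j$ did not occur in the trial. In that case $v_j$ is a fair bit, independent of the trial and of the new patient's responses under constant treatment 1. The expected value of any learned regimen is therefore at most $n/k+1/2+0.01$. A procedure meeting the definition of $n_{\rm all}$ has expected value at least $0.9\times0.88$. Hence $n\ge0.28k$. ∎

### A.5 Proof of Proposition 4

Code the responses as $\pm1$. Let their mean be $x/\sqrt T$ under treatment 1 and zero under treatment 2, where $x$ is specific to the patient. Let $\mathcal D$ give treatment 1 through stage $T-1$. At stage $T$, it gives treatment 1 with probability $\{1+\sin(\omega U)\}/2$, where $U=T^{-1/2}\sum_{t<T}O_t$.

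As $T\to\infty$, the central limit theorem shows that the risk given $x$ tends to $\{1+e^{-\omega^2/2}\sin(\omega x)\}/2$. In the trial, the likelihood ratio of $x$ against $0$ is $\prod_{t:A_t=1}(1+xO_t/\sqrt T)$. For finitely many values of $x$, these ratios have bounded second moments and converge jointly in law to those of one observation from $N(x,2)$. For finitely supported priors, Hellinger affinities between the trial laws therefore converge to their Gaussian counterparts.

Consider the priors with densities $1\pm\sin(\omega x)$ relative to $N(0,\sigma^2)$. Put $v=2\sigma^2/(\sigma^2+2)$, the posterior variance under the normal prior. Relative to $N(0,\sigma^2+2)$, the two laws of the Gaussian observation have densities $1\pm h$ with $|h|\le e^{-\omega^2v/2}$. Their affinity is at least $1-e^{-\omega^2v}$. The two limiting risks differ by $e^{-\omega^2/2}(1-e^{-2\omega^2\sigma^2})/2$.

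Fix $\sigma$ so large that $1/(2v)<\nu$, and choose $\omega$ so that $\omega^2v=\log(10n)$. The affinity of $n$ observations is at least $0.9$, so their total variation distance is below $0.44$. For large $n$, the risks differ by more than $2n^{-\nu}$.

For each such $n$, approximate the two priors weakly by finitely supported ones, and then take $T$ large. The resulting curves lie in $\mathcal F$, the trial laws are within $1/2$ in total variation, and the risks still differ by more than $2n^{-\nu}$. The two-point testing bound proves the claim. ∎
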